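\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{{\cal N}}
\newcommand{\bS}{\bar{S}}

\begin{document}

\title{The Foresight Needed for the Feedback Dirty--Paper Channel
and the Feedforward Wyner--Ziv Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With feedback, the capacity $C$ of Costa's channel can be attained by a
transmitter whose only non--causal knowledge of the interference is one real
number. We ask how many digits of that number, or of any other function of the
interference, are needed. A helper that sees the whole interference, but not the
message, describes it at rate $F$ to a transmitter that also sees the
interference causally. For every stationary interference with finite variance
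and finite differential entropy rate, however weak or strong, we show that the
feedback capacity equals $C$ if and only if $F\ge C$. If the interference is
also i.i.d.\ and there is no feedback, then no finite $F$ suffices. Under the
same respective assumptions on the side information, dual statements hold for
coding at rate $R>0$ of a source that equals the side information plus white
Gaussian noise. A decoder with causal side information attains the Wyner--Ziv
mean--square distortion with feedforward if and only if $F\ge R$, and without
feedforward for no finite $F$. Finally, for white Gaussian interference seen
strictly causally, we bound the feedback capacity for $0<F<C$. The bounds do not
coincide, but they determine the leading term of the loss as $F\uparrow C$ and
the capacity in the limit of strong interference.
\end{abstract}
{\bf Index Terms:} Dirty paper, feedback, feedforward, causal side information,
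rate--limited helper, source--channel duality.

\section{Introduction}

Interference known in advance to the transmitter costs no capacity on the
Gaussian channel \cite{Costa}. Likewise, when a source differs from its side
information by white Gaussian noise, nothing is lost if only the decoder has
that side information \cite{WZ,MW}. Merhav and Weissman \cite{MW} attained both
limits by linear recursions, using feedback in the first problem and feedforward
in the second. They pointed out that each of their schemes consults the future
of the interference, or of the side information, only to compute a single
weighted sum.

A real number, however, can hold any amount of information, and an entire
sequence can be packed into one by interleaving digits. In this work we
therefore count digits. How many digits of the future are needed by the best
scheme, linear or not? And does feedback really reduce their number?

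We begin with the channel $Y_i=X_i+S_i+Z_i$, $i=1,\ldots,n$. The noise $\{Z_i\}$
is i.i.d.\ $\calN(0,1)$, and the noise, the interference $\{S_i\}$ and the
uniformly distributed message $W$ are independent. Rates are in nats. A helper
computes from $S^n$ alone an index $T$ that takes at most $e^{nF}$ values. We
call $F$ the {\em foresight}. The inputs have the form
\[
X_i=X_i(W,T,S^i,Y^{i-1}),\qquad \frac1n\sum_{i=1}^nEX_i^2\le P,
\]
where $P>0$, and the receiver decodes from $Y^n$. Let $C_{\rm fb}(F)$ be the
supremum of the rates achievable with vanishing error probability, and let
$C_0(F)$ be the same quantity when $X_i$ may not depend on $Y^{i-1}$. Both are
at most $C=\frac12\ln(1+P)$. We say that $\{S_i\}$ is {\em regular} if it is
stationary, $ES_1^2<\infty$, and $\bar h=\lim_n h(S^n)/n>-\infty$.

\begin{theorem}\label{t1}
Let $\{S_i\}$ be regular.
\begin{itemize}
\item[(a)] $C_{\rm fb}(F)=C$ if and only if $F\ge C$.
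\item[(b)] If $\{S_i\}$ is also i.i.d., then $C_0(F)<C$ for every finite $F$.
\end{itemize}
\end{theorem}
Thus, at capacity, each digit of the message requires exactly one digit of the
future. The threshold does not depend on the power of the interference, and it
does not shrink as that power tends to zero.

In the dual problem the source is $X_i=S_i+N_i$, where $\{S_i\}$ is now the side
information and $\{N_i\}$ is i.i.d.\ $\calN(0,1)$ and independent of it. The
encoder maps $X^n$ to an index $M$ with at most $e^{nR}$ values. The helper maps
$S^n$ to $T$ as before, and the reconstruction is
\[
\hat X_i=\hat X_i(M,T,S^i,X^{i-1}).
\]
Let $d_{\rm ff}(R,F)$ be the infimum of the mean--square distortions per symbol
that are achievable as $n\to\infty$. Let $d_0(R,F)$ be the same quantity when
$\hat X_i$ may not depend on $X^{i-1}$. Both are at least the Wyner--Ziv
distortion $e^{-2R}$.

\begin{theorem}\label{t2}
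Let $\{S_i\}$ be regular and $R>0$.
\begin{itemize}
\item[(a)] $d_{\rm ff}(R,F)=e^{-2R}$ if and only if $F\ge R$.
\item[(b)] If $\{S_i\}$ is also i.i.d., then $d_0(R,F)>e^{-2R}$ for every finite
$F$.
\end{itemize}
\end{theorem}

We do not determine the capacity below the threshold. At $F=0$ this would
include the open problem of writing on dirty tape \cite{ESZ}. More can be said
when the interference is seen strictly causally, which is all that the channel
scheme of \cite{MW} requires. Let $C_{\rm sc}(F)$ be the capacity with inputs of
the form $X_i(W,T,S^{i-1},Y^{i-1})$.

\begin{theorem}\label{t3}
Let $\{S_i\}$ be i.i.d.\ $\calN(0,Q)$, with $Q>0$, and let $F>0$. Writing
$a=e^{-F}$ and $b=e^{-R}$, define
\[
\rho(R)=\frac{(a-b)_+}{1-ab},\qquad
\rho_*(R)=\left(a-b\sqrt{\frac{1-a^2}{1-b^2}}\right)_+ .
\]
Let $\underline R$ be the positive solution of
\begin{equation}\label{power}
(e^{2R}-1)\left(1+Q\rho(R)^2\right)=P,
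\end{equation}
and let $\overline R$ be the solution with $\rho_*$ in place of $\rho$. Then
$\underline R\le C_{\rm sc}(F)\le\overline R$. Consequently,
\[
C-C_{\rm sc}(F)=\left(\frac{Q}{2P}+o(1)\right)(C-F)^2\quad\mbox{as }F\uparrow C,
\]
and $C_{\rm sc}(F)\to\min\{F,C\}$ as $Q\to\infty$.
\end{theorem}

Knowledge of the future has previously been restricted in two ways. The first
limits its reach in time, as in \cite{ESZ} for the channel and \cite{WEG} for
the source. Finite look--ahead with feedback was studied in \cite{SSP}, and
Gorle, Ho and Weissman \cite{GHW} recently exhibited a binary channel with
one--step look--ahead whose capacity is increased by feedback. Theorem~\ref{t1}
gives such a gain under a limit on rate: for regular i.i.d.\ interference,
$C_0(F)<C_{\rm fb}(F)$ whenever $C\le F<\infty$. By contrast, there is no gain
with purely causal or with complete knowledge \cite{MW}.

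The second limits the rate at which the state is described, without causal
access to it \cite{HEG,RSS}. For white Gaussian interference, quantization
followed by Costa coding gives
\begin{equation}\label{quant}
\frac12\ln\left(1+\frac{P}{1+Qe^{-2F}}\right),
\end{equation}
which never reaches $C$. Closest to our setting are the papers of Lapidoth and
Marti \cite{LM} and, with feedback, of Lapidoth, Wang and Yan \cite{LWY}. There
the helper sees all of the noise, so that capacity grows without bound in $F$
and no threshold arises. We know of no earlier determination of the foresight
needed by a terminal that also sees the sequence causally.

The schemes are given in Section~\ref{schemes}. The ``if'' parts of
Theorems~\ref{t1} and~\ref{t2} amount to a count of digits in the schemes of
\cite{MW}, while Theorem~\ref{t3} needs a variant with a second parameter. The
converses in Section~\ref{converses} are the main contribution.
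Section~\ref{gauss} completes the proof of Theorem~\ref{t3}.

\section{Schemes with Finitely Many Digits}\label{schemes}

\subsection{Writing on Dirty Paper from a Short Forecast}\label{chs}

The following is a Schalkwijk--Kailath recursion \cite{SK} in state--space form
(cf.\ \cite{LE}). It has parameters $0<b\le a<1$ with $a>e^{-F}$, and it
operates at any rate $R<\ln(1/b)$. For $a=b$ it is the scheme of \cite{MW}, up
to rounding, scaling and the first step, and we assume only that
$\sup_iES_i^2<\infty$. For $a>b$ we assume that $\{S_i\}$ is i.i.d.\ with mean
zero and variance $Q$. Put
\[
c=\frac{1-a^2}{1-ab},\qquad \rho=\frac{a-b}{1-ab},
\]
and read $Q\rho^2$ as zero when $a=b$.

\medskip\noindent\underline{Helper:} Round $\sum_{j=1}^na^{j-1}S_j$ to the
nearest multiple $\psi_1$ of $a^n$. Send $\psi_1$ if $|\psi_1|\le n$, and an
overflow flag otherwise. This takes at most $2na^{-n}+2$ values, which is less
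than $e^{nF}$ for large $n$.

\medskip\noindent\underline{Recursion:} On overflow, the transmitter stays
silent. Otherwise it represents the message by a point $e_1=\theta\in[0,1]$ of a
grid of spacing $e^{-nR}$, and for $i=1,\ldots,n$ it sets
\[
u_i=e_i-c\psi_i,\quad X_i=(1-b^2)u_i,\quad
e_{i+1}=\frac{e_i-Y_i}{b},\quad \psi_{i+1}=\frac{\psi_i-S_i}{a}.
\]
Note that $X_i$ is computed from $(W,T,S^{i-1},Y^{i-1})$.

\medskip\noindent\underline{Decoding:} Choose the grid point nearest to
$\sum_{i=1}^nb^{i-1}Y_i=\theta-b^ne_{n+1}$.

\medskip\noindent\underline{Analysis:} Since $E\psi_1^2=O(1)$, overflow has
probability $O(n^{-2})$. Silence only saves power, so we may analyze the
recursion as if it were always run. The rounding error is divided by $a$ at each
step, whence
\begin{equation}\label{round}
\Big|\psi_{i+1}-\sum_{j=i+1}^na^{j-i-1}S_j\Big|\le a^{n-i},\qquad 0\le i\le n.
\end{equation}
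Define $u_{n+1}=e_{n+1}-c\psi_{n+1}$. From $\psi_i=S_i+a\psi_{i+1}$,
$c-1=-a\rho$ and $c(a-b)=(1-a^2)\rho$, we get
\begin{equation}\label{rec}
bu_{i+1}=b^2u_i-Z_i-\rho\zeta_i,\qquad \zeta_i=aS_i-(1-a^2)\psi_{i+1}.
\end{equation}
If $a=b$, then $\rho=0$ and the interference has dropped out. If $a>b$, then by
(\ref{round}), $\zeta_i$ is within $O(a^{n-i})$ in $L^2$ of
\[
\zeta_i^\circ=aS_i-(1-a^2)\sum_{j\ge1}a^{j-1}S_{i+j}.
\]
This filter has transfer function $(a-z)/(1-az)$, of modulus one on the unit
circle, so $\{\zeta_i^\circ\}$ is white with variance $Q$. In both cases,
solving (\ref{rec}) yields
\[
\sqrt{Eu_i^2}\le\sqrt{\frac{1+Q\rho^2}{b^2(1-b^2)}}+O(b^i+a^{n-i}),
\qquad 1\le i\le n+1.
\]
The average power is therefore at most $(b^{-2}-1)(1+Q\rho^2)+O(1/n)$. Also
$|\psi_{n+1}|\le1$, so $Ee_{n+1}^2=O(1)$, and Chebyshev's inequality bounds the
error probability by $O(b^{2n}e^{2nR})+O(n^{-2})\to0$.

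Given $R<\min\{F,C\}$, take $a=b$ slightly below $e^{-R}$. This shows that
\begin{equation}\label{minFC}
C_{\rm fb}(F)\ge C_{\rm sc}(F)\ge\min\{F,C\},
\end{equation}
and proves the ``if'' part of Theorem~\ref{t1}(a). For Theorem~\ref{t3}, note
that $\rho(R)$ and $\rho_*(R)$ are continuous and non--decreasing, so
(\ref{power}) has a unique positive solution with either one. Given
$R<\underline R$, take $b$ slightly below $e^{-R}$, and let $a$ be the larger of
$b$ and a number slightly above $e^{-F}$. By continuity the power is below $P$
for large $n$, and so $C_{\rm sc}(F)\ge\underline R$.

\medskip
Comments:
\begin{enumerate}
\item The number $\psi_1$ is used up gradually. Each division by $a$ brings
$\ln(1/a)$ further nats of it into play.
\item Since $\rho(R)<e^{-F}$, the rate $\underline R$ exceeds (\ref{quant}) for
every $F>0$.
\end{enumerate}

\subsection{The Feedforward Counterpart}

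Here we use the scheme of \cite{MW}, which builds on \cite{Pradhan}, with both
of its sums rounded. Let $\sup_iES_i^2<\infty$ and $e^{-\min\{R,F\}}<b<1$.

\medskip\noindent\underline{Encoding:} The encoder rounds
$\sum_{j=1}^nb^{j-1}X_j$ to the nearest multiple $\chi_1$ of $b^n$, and the
helper rounds $\sum_{j=1}^nb^{j-1}S_j$ in the same way to $\psi_1$. Each sends
its number, or an overflow flag if the number lies outside $[-n,n]$.

\medskip\noindent\underline{Decoding:} If either flag is received, put
$\hat X_i=S_i$. Otherwise put
\[
\hat X_i=S_i+(1-b^2)(\chi_i-\psi_i),\quad
\chi_{i+1}=\frac{\chi_i-X_i}{b},\quad \psi_{i+1}=\frac{\psi_i-S_i}{b}.
\]

\noindent\underline{Analysis:} Without overflow, $\chi_i-\psi_i$ is within
$2b^{n-i+1}$ of $\sum_{j=i}^nb^{j-i}N_j$. Up to an error of at most that size,
\[
X_i-\hat X_i=b^2N_i-(1-b^2)\sum_{j=i+1}^nb^{j-i}N_j,
\]
whose variance is at most $b^4+(1-b^2)b^2=b^2$. Overflow adds at most
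$\sqrt{3\Pr\{\mbox{overflow}\}}\to0$ to the distortion. Hence
$d_{\rm ff}(R,F)\le e^{-2\min\{R,F\}}$, which gives the ``if'' part of
Theorem~\ref{t2}(a).

\section{No Fewer Digits Will Do}\label{converses}

The difficulty is that a terminal which knows $S_i$ may react to it in any
non--linear way. We deal with this by conditioning on a very accurate copy of
$S^n$, so that only a small uncertainty, of variance $\delta^2$, is left.
Foresight $F$ can reduce the unpredictable part of that uncertainty by a factor
of at most $e^{2F}$. An optimal code cannot afford to cancel what remains, so it
must show at the output. Optimality also limits how much the output can reveal,
and the two requirements conflict when $F$ is too small.

\subsection{Tools Common to Both Problems}\label{tools}

In each converse we shall have a sequence of codes with $n\to\infty$ and fixed
foresight $F$, whose gap to the optimum is measured by a number $\eps\ge0$ that
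tends to zero. All limits, and all statements of uniform integrability, refer to
this sequence. Put $\delta=(\eps+1/n)^{1/4}$, so that $\delta\to0$ and
$\eps=o(\delta^2)$. Divergences between conditional laws are averaged over the
conditioning variables.

Fix a random variable $B$ with mean zero, variance one, $|B|\le L$, and entropy
power $\gamma=e^{2h(B)}/(2\pi e)>0$. Truncated and rescaled Gaussians give
$\gamma$ arbitrarily close to $1$. Let $\{B_i\}$ be i.i.d.\ copies of $B$,
independent of everything else, and define
\[
\bS_i=S_i+\delta B_i,\qquad G_i=(T,S^{i-1},\bS^n).
\]
Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. We
write $G=(J,G_J)$, $S=S_J$, $X=X_J$, and so on. Finally, let
\[
\xi=S-E[S|G],\qquad q=E\xi^2 .
\]
Given $G$, the variable $S$ lies in an interval of length $2L\delta$.

\begin{claim}\label{c1}
If $\{S_i\}$ is regular, then $(\gamma e^{-2F}-o(1))\delta^2\le q\le\delta^2$.
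\end{claim}
\emph{Proof:} The upper bound holds because $G$ determines $\bS$. By
stationarity, $h(S^k)/k$ and $h(\bS^k)/k$ are non--increasing in $k$. For fixed
$k$ and $n\ge k$, therefore,
\[
\frac1nh(S^n|\bS^n)=h(\delta B)+\frac{h(S^n)-h(\bS^n)}{n}
\ge h(\delta B)+\bar h-\frac{h(\bS^k)}{k}.
\]
As $\delta\to0$ we have $\bS^k\to S^k$ in $L^2$, so lower semicontinuity of the
divergence from a standard Gaussian gives $\limsup h(\bS^k)\le h(S^k)$. Since
$k$ is arbitrary, $h(S^n|\bS^n)/n\ge h(\delta B)-o(1)$. It follows that
\[
\frac12\ln(2\pi eq)\ge h(S|G)=\frac1nh(S^n|\bS^n,T)\ge h(\delta B)-F-o(1),
\]
which is the lower bound. Q.E.D.

\begin{observation}\label{ob}
Let $\tau>0$ be fixed, and let the random variables $\Xi$ and $H$ satisfy
$D(P_{\Xi|H}\|\calN(0,\tau^2))=o(\delta^2)$. Then $E(E[\Xi|H])^2=o(\delta^2)$,
$E[\Xi^2|H]\to\tau^2$ in $L^1$, and $\Xi^2$ is uniformly integrable.
\end{observation}
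\emph{Proof:} By the maximum entropy bound, a law with mean $m$ and second
moment $\tau^2x$ has divergence from $\calN(0,\tau^2)$ at least $m^2/(2\tau^2)$,
and also at least $(x-1-\ln x)/2$. The first bound gives the first assertion.
The second gives the second assertion, because for every $t>0$ there is a $k_t$
with $|x-1|\le t+k_t(x-1-\ln x)$ for all $x>0$. Lastly, $\Xi$ converges in law
to $\calN(0,\tau^2)$ and its second moment converges to $\tau^2$, which implies
uniform integrability. Q.E.D.

\medskip
The next claim says that a reaction $A$ to $S$ which is uncorrelated with $\xi$
cannot hide $S$ from an observer in Gaussian noise.

\begin{claim}\label{c2}
Let $\{S_i\}$ be regular and fix $\lambda,\tau>0$. Let $V$ determine $G$, let
$A$ be a function of $(V,S)$, put $\Lambda=A+\lambda S$, and let $O$ be a real
random variable. Suppose that
\begin{itemize}
\item[(i)] $I(S;V|G)=o(\delta^2)$;
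\item[(ii)] $E[\xi A]=o(\delta^2)$, and $A^2$ is uniformly integrable;
\item[(iii)] $D(P_{O|V,S}\|\calN(\Lambda,\tau^2))=o(\delta^2)$.
\end{itemize}
Then
\[
\liminf\frac{I(S;O|V)}{\delta^2}\ge\frac{\lambda^2\gamma e^{-2F}}{2\tau^2}.
\]
\end{claim}
\emph{Proof:} Subtract $\lambda\bS$, a function of $V$, from both $\Lambda$ and
$O$. This changes neither (iii) nor $I(S;O|V)$, and
$\Lambda=A+\lambda(S-\bS)$ now has a uniformly integrable square. It suffices to
consider subsequences on which $I(S;O|V)/\delta^2$ is bounded. Put
$\Xi=O-\Lambda$ and $\Lambda_0=E[\Lambda|V]$.

We first show that $E(\Lambda-\Lambda_0)^2\to0$. Let $\tilde\Lambda$ be a
conditionally independent copy of $\Lambda$ given $V$. Apply Pinsker's
inequality to (iii) and to $I(S;O|V)\to0$. It shows that the expected total
variation distance between $\calN(\Lambda,\tau^2)$ and $P_{O|V}$ vanishes, and
the same holds for $\calN(\tilde\Lambda,\tau^2)$. By the triangle inequality,
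$\Lambda-\tilde\Lambda\to0$ in probability. Uniform integrability then gives
$2E(\Lambda-\Lambda_0)^2=E(\Lambda-\tilde\Lambda)^2\to0$. Since
$O-\Lambda_0=\Xi+(\Lambda-\Lambda_0)$, Observation~\ref{ob} with $H=(V,S)$
yields
\begin{equation}\label{w}
w:=E[(O-\Lambda_0)^2|V,S]\to\tau^2\quad\mbox{in }L^1.
\end{equation}

Next let $\eta=S-E[S|V]=\xi-E[\xi|V]$, so that $|\eta|\le2L\delta$ and
$E\eta^2\le q$. By Pinsker's inequality and (i),
\[
E(E[\xi|V])^2\le2L^2\delta^2I(S;V|G)=o(\delta^4).
\]
By (ii), $E[\xi\Lambda]=\lambda q+o(\delta^2)$. By Observation~\ref{ob} and the
Cauchy--Schwarz inequality, $E[\eta\Xi]=o(\delta^2)$. Hence
\begin{equation}\label{corr}
E[\eta O]=E[\xi\Lambda]-E\big[E[\xi|V]\Lambda\big]+E[\eta\Xi]
=\lambda q+o(\delta^2).
\end{equation}

To convert this correlation into information, we use the inequality
$x\ln x-x+1\ge3(x-1)^2/(2x+4)$ from Kemperman's proof of Pinsker's inequality
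\cite{Kemp}. Together with the Cauchy--Schwarz inequality it gives, for any laws
$P_1,P_2$ and any $f$ that is square integrable under both,
\begin{equation}\label{kemp}
(E_1f-E_2f)^2\le\frac23\,(E_1f^2+2E_2f^2)\,D(P_1\|P_2).
\end{equation}
Take $P_1=P_{V,S,O}$, $P_2=P_VP_{S|V}P_{O|V}$ and $f=\eta\,(O-\Lambda_0)$. Then
$D(P_1\|P_2)=I(S;O|V)$, $E_2f=0$ and $E_1f=E[\eta O]$. Moreover,
$E_1f^2=E[\eta^2w]$ and $E_2f^2=E\big[E[\eta^2|V]\,w\big]$. By (\ref{w}) and
$|\eta|\le2L\delta$, both are at most $\tau^2q+o(\delta^2)$. Thus (\ref{corr})
and (\ref{kemp}) give
\[
\big(\lambda q+o(\delta^2)\big)^2\le2\big(\tau^2q+o(\delta^2)\big)\,I(S;O|V),
\]
and Claim~\ref{c1} completes the proof. Q.E.D.

\medskip
The last tool is needed only in the absence of feedback or feedforward. It will
show that in a nearly optimal code, the vector that corresponds to the auxiliary
codeword of Costa, or of Wyner and Ziv, can be recovered almost exactly.
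Observing that vector therefore reveals almost nothing new.

\begin{claim}\label{c3}
Let $\{S_i\}$ be i.i.d.\ with finite variance, and fix $\nu,\omega,\tau>0$. Let
$\Theta$ determine $\bS^n$, let $\mu\in\mathbb R^n$ be a square integrable
function of $(\Theta,S^n)$, and let $O^n$ be a random vector. Denote by $\pi$
the law of $S^n$ given $\bS^n$, and define the kernel
$\Pi(ds|y)\propto e^{-\|y-s\|^2/(2\omega)}\pi(ds)$. Suppose that
\[
\Delta:=D\big(P_{O^n|\Theta,S^n}\|\calN(\mu,\nu I)\big)
+D\big(P_{S^n|\Theta,O^n}\|\Pi(\cdot|O^n)\big)=o(n\delta^2).
\]
Put $U^n=\mu-(\nu/\omega)S^n$, and let $\{K_i\}$ be i.i.d.\ $\calN(0,1)$ and
independent of everything else. Then
\[
I(S;U+\tau K|G,\Theta)\le\frac1nI(S^n;O^n|\Theta)+o(\delta^2).
\]
\end{claim}
\emph{Proof:} Let $\tilde S^n$ be a conditionally independent copy of $S^n$
given $(\Theta,O^n)$, and let $\tilde\mu$ and $\tilde U^n$ be computed from
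$(\Theta,\tilde S^n)$. We compare the law of $(\Theta,S^n,O^n,\tilde S^n)$ with
a reference law that keeps $(\Theta,S^n)$, draws $O^n$ from $\calN(\mu,\nu I)$,
and then draws $\tilde S^n$ from $\Pi(\cdot|O^n)$. By the chain rule, the
divergence between the two laws is $\Delta$.

Under the reference law, the density of $O^n$ given $(\Theta,S^n,\tilde S^n)$ is
\[
r_v(y)=\exp\{v\cdot y-g(y)-\Phi(v)\},\qquad
v=\frac{\mu}{\nu}+\frac{\tilde S^n}{\omega},
\]
where $\Phi(v)$ is the normalizing constant and
\[
g(y)=\frac{\|y\|^2}{2\nu}+\ln\int e^{(y\cdot s-\|s\|^2/2)/\omega}\,\pi(ds).
\]
Let $p$ be the true law of $O^n$ given $(\Theta,S^n,\tilde S^n)$. The chain
rule, taken in the other order, gives $D(p\|r_v)\le\Delta$. The true joint law
is symmetric in $S^n$ and $\tilde S^n$, so also $D(p\|r_{\tilde v})\le\Delta$,
where $\tilde v=\tilde\mu/\nu+S^n/\omega$. With $v_0=(v+\tilde v)/2$,
\begin{equation}\label{mid}
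2\Delta\ge D(p\|r_v)+D(p\|r_{\tilde v})
=2D(p\|r_{v_0})+E\big[\Phi(v)+\Phi(\tilde v)-2\Phi(v_0)\big].
\end{equation}

Since $\{S_i\}$ is i.i.d., $\pi$ is a product of laws on intervals of length
$2L\delta$. Thus $g(y)=\sum_ig_i(y_i)$, with
\[
1/\nu\le g_i''\le\kappa:=1/\nu+L^2\delta^2/\omega^2 .
\]
For every $v$, the density $r_v$ is then a product whose factors have Fisher
information $Eg_i''\le\kappa$. By the Cram\'er--Rao inequality they have
variance at least $1/\kappa$. The Hessian of $\Phi$ is the covariance matrix of
$r_v$, so it is at least $I/\kappa$, and the bracket in (\ref{mid}) is at least
$\|v-\tilde v\|^2/(4\kappa)$. As $v-\tilde v=(U^n-\tilde U^n)/\nu$, we obtain
\begin{equation}\label{mmse}
E\big\|U^n-E[U^n|\Theta,O^n]\big\|^2=\frac12E\|U^n-\tilde U^n\|^2
\le4\kappa\nu^2\Delta=o(n\delta^2).
\end{equation}
Finally, by the chain rule and because $T$ is a function of $S^n$,
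\begin{align*}
nI(S;U+\tau K|G,\Theta)&\le I(S^n;U^n+\tau K^n|\Theta,T)
\le I(S^n;U^n+\tau K^n|\Theta)\\
&\le I(S^n;O^n|\Theta)+I(S^n;U^n+\tau K^n|\Theta,O^n).
\end{align*}
By the maximum entropy bound, the last term is at most the left side of
(\ref{mmse}) divided by $2\tau^2$. Q.E.D.

\subsection{The Channel: Proof of Theorem \ref{t1}}

Suppose that $C_{\rm fb}(F)=C$. By Fano's inequality there is a sequence of
codes with $\eps:=C-I(W;Y^n)/n\to0$. Let
\[
\Gamma=D\big(P_{Y^n|S^n}\|\calN(S^n,(1+P)I)\big).
\]
Since $E\|Y^n-S^n\|^2\le n(1+P)$ and $h(Y^n|W,S^n)=h(Z^n)$, we have
$\Gamma\le nC-I(W;Y^n|S^n)$. Also, for any $\delta>0$,
\[
I(W;Y^n|S^n)=I(W;Y^n,S^n,\bS^n)\ge I(W;Y^n)+I(W;S^n|Y^n,\bS^n).
\]
Therefore
\begin{equation}\label{gap}
\Gamma+I(W;S^n|Y^n,\bS^n)\le n\eps .
\end{equation}
In particular $\eps\ge0$, and we choose $\delta$ as in Section~\ref{tools}. The
three terms of $Y_i-\bS_i=X_i+Z_i-\delta B_i$ are orthogonal, and
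$I(W;Y^n|\bS^n)\ge I(W;Y^n)$. Hence
\begin{align}
I(S^n;Y^n|W,\bS^n)&=h(Y^n|\bS^n)-h(Z^n)-I(W;Y^n|\bS^n)\nonumber\\
&\le\frac n2\ln(1+P+\delta^2)-n(C-\eps)
\le n\left[\frac{\delta^2}{2(1+P)}+\eps\right].\label{leak}
\end{align}

\noindent\underline{With feedback:} We apply Claim~\ref{c2} with
$V=(G,W,Y^{J-1})$, $A=X$, $O=Y$ and $\lambda=\tau=1$. The divergence in (iii) is
zero. So is the information in (i), because $Y^{i-1}$ is a function of
$(G_i,W,Z^{i-1})$, and $(W,Z^{i-1})$ is independent of $(G_i,S_i)$. For (ii),
note that $\Gamma$ is unchanged if $\bS^n$ is added to the conditioning.
Superadditivity of the divergence from a product law, convexity, and (\ref{gap})
then give
\[
D\big(P_{X+Z|G,S}\|\calN(0,1+P)\big)\le\Gamma/n\le\eps .
\]
By Observation~\ref{ob}, $E[\xi X]=E[\xi(X+Z)]=o(\delta^2)$. By the same
observation $(X+Z)^2$, and hence $X^2$, is uniformly integrable. Thus the claim
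applies. On the other hand,
\[
nI(S;Y|V)\le\sum_{i=1}^nI(S_i;Y^n|W,G_i)=I(S^n;Y^n|W,T,\bS^n)
\le I(S^n;Y^n|W,\bS^n).
\]
Comparing Claim~\ref{c2} with (\ref{leak}), we get
$\gamma e^{-2F}\le1/(1+P)$. Letting $\gamma\uparrow1$ gives $F\ge C$.

\medskip\noindent\underline{Without feedback:} Suppose that $\{S_i\}$ is i.i.d.\
and $C_0(F)=C$. Then the codes above can be chosen without feedback, so that
$X^n$ is a function of $(W,S^n)$. In Claim~\ref{c3}, take
\[
\Theta=(W,\bS^n),\quad O^n=Y^n,\quad \mu=X^n+S^n,\quad \nu=1,\quad\omega=1+P.
\]
The first term of $\Delta$ is zero. The second equals
\[
I(W;S^n|Y^n,\bS^n)+D\big(P_{S^n|Y^n,\bS^n}\|\Pi(\cdot|Y^n)\big).
\]
Here $\Pi$ is the posterior of $\pi$ under the channel $\calN(S^n,(1+P)I)$, so
by the chain rule the last divergence is at most $\Gamma$. Thus $\Delta\le n\eps$
by (\ref{gap}). We have $U=X+\alpha S$ with $\alpha=P/(1+P)$, and
Claim~\ref{c3} and (\ref{leak}) give, for every fixed $\tau>0$,
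\[
I(S;U+\tau K|G,W)\le\frac{\delta^2}{2(1+P)}+o(\delta^2).
\]
Now apply Claim~\ref{c2} with $V=(G,W)$, $A=X$, $\lambda=\alpha$ and
$O=U+\tau K$. Without feedback, $X$ is a function of $(V,S)$. Conditions (i) and
(ii) hold as before, and the divergence in (iii) is zero. We conclude that
$\alpha^2\gamma e^{-2F}/\tau^2\le1/(1+P)$ for every $\tau>0$, which is
impossible. Q.E.D.

\subsection{The Source: Proof of Theorem \ref{t2}}

Put $d=e^{-2R}$. For a code with finite distortion $d_n$, let
$\eps=\frac12(d_n/d-1)$ and $V=(G,M,X^{J-1})$. Given $G_i$, the vector $X^{i-1}$
is independent of $S_i$. Also, $N_i$ is independent of $(G_i,X^{i-1},S_i)$.
Hence, for any $\delta>0$,
\begin{align*}
R&\ge\frac1nI(M;S^n,X^n|T,\bS^n)=\frac1n\sum_{i=1}^nI(M;S_i,X_i|G_i,X^{i-1})\\
&=I(S;V|G)+\frac12\ln(2\pi e)-h(X|V,S).
\end{align*}
Since $\hat X$ is a function of $(V,S)$, we also have
\[
D\big(P_{X|V,S}\|\calN(\hat X,d)\big)=\frac12\ln(2\pi e)-h(X|V,S)-R+\eps .
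\]
Together these give
\begin{equation}\label{sgap}
I(S;V|G)+D\big(P_{X|V,S}\|\calN(\hat X,d)\big)\le\eps .
\end{equation}
In particular $d_n\ge d$. Suppose now that $d_{\rm ff}(R,F)=d$. Take a sequence
of codes with $\eps\to0$, and choose $\delta$ as in Section~\ref{tools}. Because
$X_i-\bS_i=N_i-\delta B_i$, the counterpart of (\ref{leak}) is
\begin{equation}\label{sleak}
I(S^n;X^n|\bS^n)=h(X^n|\bS^n)-h(N^n)\le\frac n2\ln(1+\delta^2)
\le\frac{n\delta^2}{2}.
\end{equation}

\noindent\underline{With feedforward:} We apply Claim~\ref{c2} with this $V$ and
with $A=\hat X-S$, $\lambda=1$, $O=X$ and $\tau^2=d$. Conditions (i) and (iii)
follow from (\ref{sgap}). For (ii), write $A=N-(X-\hat X)$. The variable $N$ is
standard Gaussian and independent of $\xi$, and Observation~\ref{ob} applies to
$\Xi=X-\hat X$ with $H=(V,S)$. Thus $E[\xi A]=o(\delta^2)$ and $A^2$ is
uniformly integrable. On the other hand, $M$ is a function of $X^n$, so
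\[
nI(S;X|V)\le\sum_{i=1}^nI(S_i;X^n|G_i)=I(S^n;X^n|T,\bS^n)\le I(S^n;X^n|\bS^n).
\]
Comparing Claim~\ref{c2} with (\ref{sleak}), we get $\gamma e^{-2F}\le d$.
Letting $\gamma\uparrow1$ gives $F\ge R$.

\medskip\noindent\underline{Without feedforward:} Suppose that $\{S_i\}$ is
i.i.d.\ and $d_0(R,F)=d$. Then the codes can be chosen without feedforward, so
that $\hat X^n$ is a function of $(M,S^n)$. In Claim~\ref{c3}, take
\[
\Theta=(M,\bS^n),\quad O^n=X^n,\quad\mu=\hat X^n,\quad\nu=d,\quad\omega=1.
\]
This time the second term of $\Delta$ is zero, because $M$ is a function of
$X^n$. The first term equals
\[
\frac n2\ln(2\pi ed)+n\eps-h(X^n|M,S^n).
\]
It is at most $n\eps$, since $h(X^n|M,S^n)\ge h(N^n)-nR=\frac n2\ln(2\pi ed)$.
We have $U=\hat X-dS=A+(1-d)S$ and $I(S^n;X^n|\Theta)\le I(S^n;X^n|\bS^n)$.
Claim~\ref{c3} and (\ref{sleak}) therefore give
\[
I(S;U+\tau K|G,M)\le\frac{\delta^2}{2}+o(\delta^2).
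\]
Apply Claim~\ref{c2} with $(G,M)$ in the role of $V$, the same $A$,
$\lambda=1-d>0$ and $O=U+\tau K$. Without feedforward, $A$ is a function of
$(G,M,S)$. Condition (i) follows from (\ref{sgap}), condition (ii) was checked
above, and the divergence in (iii) is zero. We conclude that
$(1-d)^2\gamma e^{-2F}\le\tau^2$ for every $\tau>0$, which is impossible. Q.E.D.

\medskip
Comments:
\begin{enumerate}
\item The two problems use Claim~\ref{c3} in mirror image. For the channel, the
forward kernel is exact, and optimality forces the backward kernel to be nearly
so. For the source it is the other way around. With feedback or feedforward,
$\mu$ is no longer a function of $(\Theta,S^n)$, which is how the schemes of
Section~\ref{schemes} escape the claim.
\item The size of $T$ was used only through $H(T)\le nF$, so a variable--length
description does not lower the thresholds.
\item Some assumption like regularity is needed. If $\{S_i\}$ is i.i.d.\ on a
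finite set, then any $F>H(S_1)$ conveys all of $S^n$ with high probability, and
$H(S_1)$ may be smaller than $C$.
\item It matters that $T$, like the weighted sum in \cite{MW}, does not depend
on the message. For white Gaussian interference, a helper that knew $W$ could
name Costa's codeword within its bin. This takes a rate of
$\frac12\ln(1+PQ/(1+P)^2)$, which vanishes with $Q$, and the input
$U_i-\alpha S_i$ can then be formed causally.
\end{enumerate}

\section{Below the Threshold}\label{gauss}

It remains to prove the upper bound of Theorem~\ref{t3} and the two limits. The
bound combines two inequalities. The first charges for any part of the input
that is determined by the interference. The second limits what such a part can
gain; it has the form of the capacity formula of \cite{LWY}, with an entropy
power step to account for $Z_i$.

\medskip\noindent\underline{Upper bound:} Take any strictly causal code with
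$R:=I(W;Y^n)/n>0$. Put $a=e^{-F}$ and $k=\sqrt{e^{2R}-1}$. In this section
$G_i=(T,S^{i-1})$, and
\[
\sigma_i=E[S_i|G_i],\qquad m_i=E[X_i|S^n],\qquad
p=\Big(\frac1n\sum_{i=1}^nEm_i^2\Big)^{1/2} .
\]
First,
\[
nR\le I(W;Y^n|S^n)=h(X^n+Z^n|S^n)-h(Z^n)\le\frac n2\ln(1+P-p^2),
\]
which says that
\begin{equation}\label{b1}
p^2\le P-k^2 .
\end{equation}
Second, $\frac1n\sum_ih(S_i|G_i)=\frac1nh(S^n|T)\ge\frac12\ln(2\pi eQa^2)$. The
maximum entropy bound and the conditional entropy power inequality, each
followed by Jensen's inequality, give respectively
\[
\frac1n\sum_{i=1}^nE\sigma_i^2\le Q(1-a^2),\qquad
\frac1n\sum_{i=1}^nh(S_i+Z_i|G_i)\ge\frac12\ln\big(2\pi e(1+Qa^2)\big).
\]
Both $X_i$ and $Y^{i-1}$ are functions of $(G_i,W,Z^{i-1})$, and $(W,Z^{i-1})$
is independent of $(G_i,S_i,Z_i)$. It follows that
\[
h(Y_i|W,Y^{i-1})\ge h(S_i+Z_i|G_i),\qquad
E[X_iS_i]=E[X_i\sigma_i]=E[m_i\sigma_i].
\]
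Bounding $h(Y^n)$ by means of the output power, we obtain
\begin{equation}\label{b2}
(1+k^2)(1+Qa^2)\le1+P+Q+2p\sqrt{Q(1-a^2)} .
\end{equation}
Substituting (\ref{b1}) into (\ref{b2}) and rearranging gives
\[
Qa^2k^2\le\left(\sqrt{P-k^2}+\sqrt{Q(1-a^2)}\right)^2 .
\]
Hence
\[
P\ge k^2+Q\left(ak-\sqrt{1-a^2}\right)_+^2=k^2\left(1+Q\rho_*(R)^2\right),
\]
that is, $R\le\overline R$. Fano's inequality now gives
$C_{\rm sc}(F)\le\overline R$.

\medskip\noindent\underline{The two limits:} Both $\rho(R)$ and $\rho_*(R)$
vanish exactly when $R\le F$. So for $F<C$, both $\underline R$ and
$\overline R$ lie in $(F,C)$. As $Q\to\infty$, equation (\ref{power}) forces
$\rho_*(\overline R)\to0$, and so $\overline R\to F$. Together with
(\ref{minFC}), which also settles the case $F\ge C$, this gives the limit
$\min\{F,C\}$.

Now fix $Q$, let $t=C-F\downarrow0$, and write either solution as $R=C-x$, with
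$0<x<t$. Both $\rho$ and $\rho_*$ equal $(1+o(1))(a-b)/(1-b^2)$. Since
$a-b=(1+o(1))b(t-x)$ and $b^2\to1/(1+P)$, both have square
\[
(1+o(1))\,\frac{1+P}{P^2}\,(t-x)^2 .
\]
Equation (\ref{power}) can be written as
$(1+P)(1-e^{-2x})=PQ\rho^2/(1+Q\rho^2)$, and likewise with $\rho_*$. Therefore
$x=(1+o(1))Q(t-x)^2/(2P)$. It follows that $x=O(t^2)$, and then that
$x=(1+o(1))Qt^2/(2P)$ for both bounds. Q.E.D.

\end{document}
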